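# Two Layers Suffice for Optimal Certifiable Robustness in Two-Class Block Models of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate tells us which predictions of a given graph neural network survive every admissible change of the graph. It does not tell us how many could survive with a better model. We determine this optimum over all classifiers when the attacker may insert or delete $b\ge1$ edges at every node. The setting is the contextual stochastic block model with two balanced classes and finitely many attribute values. First the number of nodes and then the average degree $d$ tend to infinity, at a fixed signal-to-noise ratio. The optimum is given by a variational formula, and it is approached by two-layer message-passing networks that have an exact polynomial-time certificate. The second layer is needed exactly when $b$ is below a critical value independent of $d$. Above that value one layer is optimal, with clipped messages once $b$ is of order $\sqrt d$. The matching impossibility result rests on an attack that deletes at most one edge per node and makes everything beyond two hops useless, including the true labels of those nodes.

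## 1 Introduction

Small changes to a graph can overturn the predictions of a graph neural network (GNN) [24]. Certificates rule this out for individual nodes. Bojchevski and Günnemann [4] introduced certificates for edge perturbations and showed that, when every node has a local budget of edits, they can be computed exactly for models based on PageRank. They also measured *certifiable accuracy*, the share of nodes that are both correctly classified and provably robust.

When this share is low, three explanations are possible. The certificate may be loose, the model may be poorly chosen, or no model can do better. An exact certificate excludes only the first. The experiments in [4] hint at an answer for the other two, since more nodes were certified when propagation was made more local. On clean graphs, however, distant nodes carry useful information, and a cleverer architecture might use it safely. What is the highest certifiable accuracy that any classifier can reach, and which architecture reaches it?

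We answer both questions for the two-class contextual stochastic block model with a finite attribute alphabet and known parameters, in the limit of large degree at a fixed signal-to-noise ratio. Our contributions are as follows.

**1. The optimal accuracy.** We give a formula for the best robust accuracy under a uniform local budget $b\ge1$, constant or growing with the degree. The upper bound applies to every function of the graph, whatever its depth or running time.

**2. An optimal model.** Two-layer networks with an exact and efficient certificate come arbitrarily close to this bound. In this setting, requiring an efficient certificate therefore costs no accuracy.

**3. The number of layers.** We identify the budgets for which two layers, one layer, or no use of the graph is optimal.

## 2 Related work

Since [4], certificates for edge perturbations have been obtained by randomized smoothing [5] and by exact verification of message-passing networks [12, 17, 18]. Robust aggregation functions have been designed to improve them [10]. Gosch et al. [11] use block models to study when a perturbation preserves the meaning of a node. For label poisoning, Sabanayagam et al. [23] observe experimentally that depth tends to reduce certified robustness. These works study particular models or families of models. To our knowledge, the best certifiable accuracy over all models was not known in the block model.

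Without an attacker, the contextual block model is well studied [8]. Belief propagation is the optimal local rule [2, 21], and Baranwal [1] analyzes the value of additional layers. Robust community detection [16, 19] allows corrupted graphs, and Hopkins et al. [13] recently reached the optimal clean accuracy while tolerating a constant fraction of corrupted edges. There the errors are counted on one corrupted graph. A certificate must withstand a different perturbation for every target, which leads to a different answer.

Closest to our impossibility result is the work of Hopkins and Li [14] on inferring the root of a tree from corrupted leaves. They hide the root with a coupling that flips a small, freely placed fraction of the leaves. Against corruptions that are randomly placed or spread out, they prove positive results when the signal-to-noise ratio exceeds a multiple of $\log d$. We work at a constant ratio, with a hard budget at every node and with attributes that the attacker cannot change.

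We borrow several ideas. Bounding robust accuracy by coupling the classes follows Bhagoji et al. [3]. The clipped test and its least favorable pair are due to Huber [15]. Our formula is a weighted form of total-variation denoising [22], whose dual is classical [7]. A link between adversarial training and total variation appears in [6].

## 3 Background and preliminaries

**The block model.** There are $n$ nodes. Each independently receives a label $y_v\in\{\pm1\}$ and an attribute $x_v\in\{1,\dots,m\}$ with probabilities
$$\pi(y,j)=\nu_j\,\frac{1+yg_j}{2}.$$
Here $\nu$ is a positive probability vector, $g_j\in[-1,1]$ and $\sum_j\nu_jg_j=0$. This describes any pair of attribute distributions on a finite alphabet. We put $q=\sum_j\nu_jg_j^2$ and assume $0<q<1$, so the attributes are neither useless nor always decisive.

Given the labels, each pair $\{u,v\}$ is an edge of $G$ independently with probability
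$$\frac dn\,(1+\theta y_uy_v),\qquad \theta=\frac{\lambda}{\sqrt d}.$$
The signal-to-noise ratio is $\lambda^2$. We fix $\lambda>0$, $\nu$ and $g$. **All limits let $n\to\infty$ first and then $d\to\infty$.** Upper bounds refer to the iterated limit superior and lower bounds to the iterated limit inferior.

A *classifier* $f$ is any function that predicts the label of a target $t$ from the graph, all attributes, and the labels of a fixed training set $\mathcal V_L$. We assume $t\notin\mathcal V_L$ and $|\mathcal V_L|=o(n)$. The classifier may depend on the model parameters. A constant fraction of randomly revealed labels can be modeled by attribute values with $g_j=\pm1$.

**Fields.** A random sign has *field* $h\in[-\infty,\infty]$ if it equals $y$ with probability $(1+y\tanh h)/2$. Put $h_j=\operatorname{artanh}g_j$ and $J=\operatorname{artanh}\theta$. As $n\to\infty$, the neighborhood of a node converges to a Poisson tree [20]. In this tree, given $y_v$, the label of a child of $v$ with attribute $j$ has field $h_j+y_vJ$.

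**A typical neighbor.** Let $\mu_d$ be the law of $(y,x,N)$, where $(y,x)\sim\pi$ and, given this pair, the $N_j$ are independent Poisson variables with means $d\nu_j(1+\theta yg_j)$. The vector $N$ counts the attributes among the children of a node. As $d\to\infty$, the normalized counts $Z=(N-d\nu)/\sqrt d$ converge in law to
$$Z\mid y,x\ \sim\ \mathcal N\big(y\lambda(\nu_jg_j)_j,\ \operatorname{diag}\nu\big). \tag{1}$$
We write $\varphi_y$ for this density and $\mathbb E$ for expectation over the limit $(y,x,Z)$. The belief propagation message is
$$M(x,Z)=\mathbb E[y\mid x,Z]=\tanh\big(h_x+\lambda\langle g,Z\rangle\big).$$

**From signal to accuracy.** Let $\mathcal A(Q)$ be the Bayes accuracy for $y$ given $x$ and the observation $y\sqrt Q+\xi$, where $\xi$ is an independent standard normal variable. With $\Phi$ the normal distribution function,
$$\mathcal A(Q)=\mathbb E\,\Phi\Big(\sqrt Q+\frac{yh_x}{\sqrt Q}\Big),\qquad \mathcal A(0)=\frac{1+\mathbb E|g_x|}2 .$$
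This function is continuous, and it is strictly increasing because $q<1$.

## 4 Optimal certifiable accuracy

### 4.1 Threat model and local budget

We use the threat model of [4] with every pair of distinct nodes fragile and the same integer budget $b=b(d)\ge1$ at every node. The set $\mathcal Q_b$ contains all loopless directed graphs whose adjacency matrix differs from the adjacency matrix $A$ of $G$ in at most $b$ entries of each row. The subset $\mathcal Q_b^{\rm sym}$ contains the undirected ones, in which an edit is charged to both endpoints. Attributes and training labels cannot be changed.

We prove the impossibility result for the weaker attacker $\mathcal Q_b^{\rm sym}$ and the certificate for the stronger attacker $\mathcal Q_b$.

### 4.2 The optimal accuracy

**Problem 1.** For $\mathcal Q\in\{\mathcal Q_b,\mathcal Q_b^{\rm sym}\}$, determine
$$\mathrm{OPT}=\max_f\ \Pr\big[f(\tilde G)=y_t\text{ for all }\tilde G\in\mathcal Q\big].$$

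No model with a sound certificate has expected certifiable accuracy above $\mathrm{OPT}$.

A *message function* is a function $\psi(x,z)$ that, for each $x$, is a constant plus a smooth compactly supported function of $z\in\mathbb R^m$. We write $\|\nabla\psi\|_\infty=\max_j|\partial\psi/\partial z_j|$, which is again a function of $(x,z)$. For a constant budget define
$$Q_b=\sup_\psi\ \Big\{2\lambda\,\mathbb E[y\psi]-\mathbb E\psi^2-2b\,\mathbb E\|\nabla\psi\|_\infty\Big\}. \tag{2}$$
For $c\in[0,\infty]$, let $\tau\ge0$ be the smallest number with $\mathbb E(\lambda|g_x|-\tau)_+\le c$, and define
$$\psi^{\rm clip}(x)=\max\{-\tau,\min\{\tau,\lambda g_x\}\},\qquad Q^{\rm clip}_c=\mathbb E\,(\psi^{\rm clip})^2. \tag{3}$$

**Theorem 1.** *Consider the model and the limit of Section 3, with either threat model.*

1. *If $b\ge1$ is constant, then $\mathrm{OPT}\to\mathcal A(Q_b)$.*
2. *If $b\to\infty$ and $b/\sqrt d\to c\in[0,\infty]$, then $\mathrm{OPT}\to\mathcal A(Q_c^{\rm clip})$.*

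*In both cases, for every $\varepsilon>0$ there is a message function for which the network (4) below, certified by Algorithm 1, has limiting certifiable accuracy within $\varepsilon$ of this value. In the second case $\psi^{\rm clip}$ attains the value.*

Every sequence of budgets has a subsequence of one of these two kinds. The gap between the best two-layer network and the best classifier therefore vanishes uniformly over $b\ge1$.

**Challenges and core idea.** Problem 1 ranges over all functions of the graph. It includes deep networks, smoothed classifiers, and global methods that first estimate the labels of all other nodes. We construct one attack that works against all of them. Its last step leaves a classifier with no more information than the attributes within two hops. Its earlier steps disguise those attributes as well as the budget allows. Finding the best disguise is a convex problem, and its dual is the problem of designing the best two-layer network.

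### 4.3 A two-layer network and its exact certificate

Let $N_u$ count the attributes among the out-neighbors of $u$. Given $\psi$, the network computes
$$z_u=\frac{N_u-d\nu}{\sqrt d},\qquad S_t=h_{x_t}-\beta_{x_t}+\frac1{\sqrt d}\sum_u A_{tu}\,\psi(x_u,z_u). \tag{4}$$
It predicts $+1$ if and only if $S_t\ge0$. The bias is $\beta_j=\sqrt d\ \mathbb E_{\mu_d}\psi(x,Z+e_j/\sqrt d)$, where the unit vector $e_j$ accounts for $t$ being a neighbor of its neighbors. This is an ordinary two-layer network with sum aggregation. It has one layer if $\psi$ does not depend on $z$.

> **Algorithm 1: Exact certificate with local budget**
>
> **Require:** graph, attributes, target $t$, clean prediction $s\in\{\pm1\}$, budget $b$.
>
> 1. For each $u\ne t$, let $\psi_u$ be the minimum of $s\,\psi(x_u,(N'-d\nu)/\sqrt d)$ over integer vectors $N'$ with $\|N'-N_u\|_1\le b$ and $0\le N'_j\le|\{v\ne u:x_v=j\}|$.
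> 2. Put $l_u=(1-2A_{tu})\psi_u$. Let $L$ be the sum of the $b$ smallest negative $l_u$, or of all negative $l_u$ if there are fewer.
> 3. Put $m^*=s(h_{x_t}-\beta_{x_t})+\big(L+\sum_uA_{tu}\psi_u\big)/\sqrt d$.
> 4. Certify $t$ if $m^*>0$, or if $m^*=0$ and $s=+1$.

As in [4], the certificate is exact because local budgets constrain the rows of $A$ separately.

**Proposition 1.** *On every graph, Algorithm 1 certifies $t$ if and only if no graph in $\mathcal Q_b$ changes its prediction. For fixed $m$ it uses polynomially many arithmetic operations and evaluations of $\psi$.*

**Proposition 2.** *If $b$ is constant, put $\Gamma(\psi)=\lambda\mathbb E[y\psi]-b\,\mathbb E\|\nabla\psi\|_\infty$. If $b/\sqrt d\to c<\infty$ and $\psi$ depends only on $x$, put $\Gamma(\psi)=\lambda\mathbb E[y\psi]-c\sup|\psi|$. In either case, if $\Gamma(\psi)=\mathbb E\psi^2>0$, then the limiting certifiable accuracy of (4) is at least $\mathcal A(\mathbb E\psi^2)$.*

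The proofs are in Appendix A.1.

**Interpretation.** Completing the square in (2) gives
$$Q_b=\lambda^2\mathbb EM^2-\inf_\psi\Big\{\mathbb E(\psi-\lambda M)^2+2b\,\mathbb E\|\nabla\psi\|_\infty\Big\}.$$
The robust message is thus obtained from the belief propagation message by total-variation denoising, with the budget as the regularization weight.

A count of orders suggests why depth two is special. One edit at the target moves the score by about $d^{-1/2}$. One edit at each of its $d$ neighbors moves it by a constant. With a third layer, one edit at each node at distance two would move it by about $\sqrt d$. We show next that no other architecture avoids this effect.

### 4.4 An attack on every classifier

Let $p_x=\sum_y\frac{1+yg_x}2\varphi_y$ be the density of $Z$ given $x$. A *$k$-flow* is a map $F(x,z)\in\mathbb R^m$ that is smooth and compactly supported in $z$ and satisfies $\sup\|F\|_1<k$. Put
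$$\nabla^*F=-\frac{\operatorname{div}_z(p_xF)}{p_x},\qquad\text{so that}\qquad \mathbb E[\psi\,\nabla^*F]=\mathbb E\langle\nabla\psi,F\rangle .$$
Our attack is specified by a $k$-flow $F$ and a vector $\omega\in\mathbb R^m$. It has three steps.

**(a) Edits at the target.** We shift the expected number of neighbors with attribute $j$ by $-y_t\sqrt d\,\nu_j\omega_j$. This takes about $\sqrt d\,\mathbb E|\omega_x|$ edits.

**(b) Edits at the neighbors.** At each neighbor we make at most $k$ edits, which move its count vector by $-y_tF$ in expectation. After (a) and (b), the signal carried by a neighbor is $\lambda M-\omega_x-\nabla^*F$ in place of $\lambda M$.

**(c) Hiding the rest of the graph.** At each node at distance two we delete at most one edge. Such a deletion can imitate a change of order $1/d$ in the field of that node's children. A telescoping coupling multiplies the change that can be imitated by a factor of order $\sqrt d$ at each level toward the target. At the neighbors of $t$ it reaches a constant. The label $y_t$ changes their fields by only $O(1/\sqrt d)$, so its remaining influence can be concealed completely.

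**Proposition 3.** *Fix an integer $k\ge1$, a $k$-flow $F$ and $\omega\in\mathbb R^m$. Suppose that either $\omega=0$ and $b\ge k$, or $\liminf b/\sqrt d>\mathbb E|\omega_x|$. Then, for $\mathcal Q_b^{\rm sym}$,*
$$\limsup\mathrm{OPT}\le\mathcal A\Big(\mathbb E\big(\lambda M-\omega_x-\nabla^*F\big)^2\Big).$$

The best flow matches the best message function.

**Proposition 4.** *For every constant $b\ge1$, the infimum of $\mathbb E(\lambda M-\nabla^*F)^2$ over all $b$-flows equals $Q_b$.*

We prove Proposition 3 in Appendices A.2 and A.3, and Proposition 4 in Appendix A.4.

## 5 How many layers a robust model needs

The one-layer message $\psi=\lambda g_x$ has value $\lambda^2q$ in (2). Whether a second layer improves on it is decided by the *critical budget*
$$b^*=\sup_{\psi:\ \nabla\psi\not\equiv0}\ \frac{\lambda\,\mathbb E[(y-g_x)\psi]}{\mathbb E\|\nabla\psi\|_\infty}.$$

**Proposition 5.** *We have $Q_b>\lambda^2q$ for $b<b^*$ and $Q_b=\lambda^2q$ for $b\ge b^*$. With $r=\lambda\sqrt q$,*
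$$(1-q)\,r\,\big(\Phi(r)-\tfrac12\big)\sqrt{2\pi}\;e^{r^2/2}\ \le\ b^*\ \le\ 2\lambda^2e^{r^2/2}.$$
*A classifier that uses only the attributes of $t$ and its neighbors has limiting accuracy at most $\mathcal A(\lambda^2q)$, even without an attack.*

The proof is in Appendix A.5. Together with Theorem 1 it gives the following picture for $b\ge1$.

| Local budget | Limit of OPT | Optimal architecture |
|---|---|---|
| constant, $b<b^*$ | $\mathcal A(Q_b)$ | two layers, and one is not enough |
| $b^*\le b=o(\sqrt d)$ | $\mathcal A(\lambda^2q)$ | one layer with message $\lambda g_x$ |
| $b\sim c\sqrt d$, $\ 0<c<\lambda\mathbb E\lvert g_x\rvert$ | $\mathcal A(Q^{\rm clip}_c)$ | one layer with clipped messages |
| $b/\sqrt d\to c\ge\lambda\mathbb E\lvert g_x\rvert$ | $\mathcal A(0)$ | ignore the graph |

The first row is empty when $\lambda$ is small, but it can cover a wide range of budgets. For a binary attribute that agrees with the label with probability $3/4$, and $\lambda=4$, Proposition 5 gives $b^*>13$.

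## 6 Conclusion

We determined the best certifiable accuracy under uniform local budgets in the two-class block model with finitely many attribute values, for large degree and fixed signal-to-noise ratio. Two layers and an exact certificate suffice to approach it. A budget of one edge per node already removes any benefit of looking further.

The result is asymptotic. Our hiding argument needs $d$ to be exponentially large in $\lambda^2$, and we make no claim for small degrees or growing $\lambda$. More than two classes and restrictive global budgets remain open.

## A Appendix

Constants in $O(\cdot)$ may depend on $\lambda,\nu,g$ and on the fixed objects $\psi,F,\omega,k$. We write $o_n(1)$ for a term that vanishes as $n\to\infty$ with $d$ fixed.

We use the following central limit theorem. A sum over the points of a Poisson process is asymptotically normal after centering if its summands tend to zero uniformly and its variance converges.

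### A.1 The network

**Proof of Proposition 1.** The vector $z_u$ depends only on row $u$ of the adjacency matrix, and the rows can be chosen independently. There are no loops. So for any choice of row $t$, the quantity $sS_t$ is minimized by minimizing $s\psi(x_u,z_u)$ separately for each $u\ne t$. Line 1 does this by listing the reachable count vectors, of which there are at most $n^m$.

The score is then linear in row $t$, and flipping entry $u$ changes $sS_t$ by $l_u/\sqrt d$. Hence $m^*$ is the minimum of $sS_t$ over $\mathcal Q_b$. Line 4 applies the tie rule of the network. ∎

**Proof of Proposition 2.** Condition on $y_t=s$ and on $x_t$. As $n\to\infty$, the triples $(y_u,x_u,N_u-e_{x_t})$ of the neighbors of $t$ converge in total variation to a Poisson process with intensity $d(1+s\theta y)\mu_d$.

Put $\psi_d=\psi(x,Z+e_{x_t}/\sqrt d)$, and write $S_t=h_{x_t}+W$. Under this process $W$ has mean $s\lambda\,\mathbb E_{\mu_d}[y\psi_d]$ and variance $\mathbb E_{\mu_d}[(1+s\theta y)\psi_d^2]$. Since $\psi$ is bounded and Lipschitz, $sW$ converges in law to $\mathcal N(\lambda\mathbb E[y\psi],\mathbb E\psi^2)$.

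By Taylor's theorem, any graph in $\mathcal Q_b$ changes $W$ by at most
$$\frac1d\sum_uA_{tu}\Big(b\,\|\nabla\psi(x_u,z_u)\|_\infty+\frac{C b^2}{\sqrt d}\Big)+\frac b{\sqrt d}\sup|\psi| ,$$
where $C$ bounds the second derivatives of $\psi$. For constant $b$ this converges in probability to $b\,\mathbb E\|\nabla\psi\|_\infty$. If $\psi$ depends only on $x$, we can take $C=0$, and the bound converges to $c\sup|\psi|$.

By Proposition 1, the limiting probability that $t$ is correct and certified is at least
$$\Pr\big[yh_x+\Gamma(\psi)+\sqrt{\mathbb E\psi^2}\,\xi>0\big].$$
This equals $\mathcal A(\mathbb E\psi^2)$ when $\Gamma(\psi)=\mathbb E\psi^2$. ∎

### A.2 Hiding labels with one edit per node

Consider a rooted tree of depth three. We call its levels *root*, *children*, *grandchildren* and *leaves*. Some grandchildren are marked as *frozen*. Two labelings of the leaves are *adjacent* if they differ in at most one leaf below each unfrozen grandchild, and in none below a frozen one.

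For finite measures on the leaf labelings below a node, write $P\sim P'$ if they have a coupling supported on adjacent pairs. This relation is reflexive and symmetric. It is preserved by sums, by nonnegative scaling, and by products over disjoint subtrees rooted at children or grandchildren. It is not transitive.

**Lemma 1.** *Let $R_a$ be the law of $D\ge1$ independent signs with field $a$. If $|a-a'|\le1/(3D)$, then $R_a$ and $R_{a'}$ can be coupled to differ in at most one coordinate.*

**Proof.** Let $a<a'$, let $X$ count the plus signs, and put $p=(1+\tanh a)/2$. Differentiating the binomial law gives
$$\frac{\partial}{\partial a}R_a(X\ge j+1)=2p(D-j)\,R_a(X=j),\qquad \frac{\partial}{\partial a}\ln R_a(X=j)=2(j-Dp)\le2D .$$
Therefore
$$R_{a'}(X\ge j+1)-R_a(X\ge j+1)\le\big(e^{2D(a'-a)}-1\big)R_a(X=j)\le R_a(X=j),$$
because $e^{2/3}<2$. So $R_a(X\ge j+1)\le R_{a'}(X\ge j+1)\le R_a(X\ge j)$ for all $j$. The quantile coupling then satisfies $X\le X'\le X+1$. Place the plus signs of both vectors along one uniformly random order of the coordinates. ∎

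For a node $v$, let $P^\pm$ be the law of the leaf labels below $v$ given $y_v=\pm1$. Let $P_v[h]$ be their mixture when $y_v$ has field $h$. We call $v$ *$\delta$-mobile* if $P_v[h]\sim P_v[h']$ for all real $h,h'$ with $|h-h'|\le\delta$.

**Lemma 2.** *Suppose that $v$ has at most $D$ direct descendants, whose labels are independent given $y_v$, with fields $\eta_i+y_vJ$, where $\eta_i\in[-\infty,\infty]$. Suppose the leaves depend on $y_v$ only through these labels. For $a\in[-J,J]$, let $R_a$ be the law of the leaves when the fields are $\eta_i+a$.*

*Let $0<\delta\le2J$. If $R_a\sim R_{a'}$ whenever $|a-a'|\le\delta$, then $v$ is $\delta'$-mobile with*
$$\delta'=\frac{\delta}{4JK},\qquad K=e^{DJ^2/2}.$$

**Proof.** We first show that, for $a=(2\alpha-1)J$ with $\alpha\in[0,1]$,
$$R_a\le K\big(\alpha P^++(1-\alpha)P^-\big). \tag{5}$$
Labels with infinite field are deterministic and can be ignored. The mass function $f_a$ of the other labels satisfies
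$$f_a=f_J^{\alpha}f_{-J}^{1-\alpha}\prod_i\frac{\cosh^\alpha(\eta_i+J)\cosh^{1-\alpha}(\eta_i-J)}{\cosh(\eta_i+a)} .$$
Since $(\ln\cosh)''\le1$, each factor is at most $e^{2\alpha(1-\alpha)J^2}\le e^{J^2/2}$. The inequality of arithmetic and geometric means gives $f_a\le K(\alpha f_J+(1-\alpha)f_{-J})$. Passing from these labels to the leaves gives (5).

Next put $\ell=\lceil2J/\delta\rceil\le4J/\delta$ and $a_i=-J+2Ji/\ell$. Sum the relations $R_{a_i}\sim R_{a_{i-1}}$ over $i=1,\dots,\ell$. Since $R_{\pm J}=P^\pm$, this yields
$$P^++R\ \sim\ P^-+R,\qquad R=\sum_{i=1}^{\ell-1}R_{a_i}\le\frac{K(\ell-1)}2\,(P^++P^-), \tag{6}$$
where the bound comes from (5). The couplings are added and never composed, so no additional edits arise.

Now let $h'<h\le h'+\delta'$. Let $p'<p$ be the corresponding probabilities of $y_v=+1$, and put $\Delta=p-p'$. From $p/p'\le e^{2\delta'}$ we get $\Delta/(p+p')\le\tanh\delta'\le\delta'$. Using $1/\delta'\ge K\ell$ and $K\ge1$,
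$$2p'\ge\Delta(1/\delta'-1)\ge\Delta K(\ell-1).$$
The same argument gives $2(1-p)\ge\Delta K(\ell-1)$. By (6), the measure $U=p'P^++(1-p)P^--\Delta R$ is nonnegative. Therefore
$$P_v[h]=U+\Delta(P^++R)\ \sim\ U+\Delta(P^-+R)=P_v[h'].\qquad∎$$

**Lemma 3.** *Let $u$ be a child such that $u$ and each grandchild below it have at most $2d$ direct descendants. Suppose that, given $y_u$, the grandchildren $w$ below $u$ have independent labels with fields $\eta_w+y_uJ$, where $\eta_w=\pm\infty$ if $w$ is frozen. Suppose that, given these labels, the leaves are independent, with field $y_wJ$ below $w$.*

*Then, for all large $d$, the node $u$ is $\delta_0$-mobile, where $\delta_0>0$ depends only on $\lambda$.*

**Proof.** Take $D=2d$, so that $K=e^{dJ^2}$. For an unfrozen grandchild, Lemma 1 supplies the hypothesis of Lemma 2 with $\delta=1/(6d)$. Such a grandchild is therefore $\delta_1$-mobile with $\delta_1=1/(24dJK)$.

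At $u$ we have $R_a=\bigotimes_wP_w[\eta_w+a]$, and the factors with infinite $\eta_w$ do not depend on $a$. So Lemma 2 applies again with $\delta=\min\{\delta_1,2J\}$. It gives mobility
$$\min\Big\{\frac1{96\,dJ^2K^2},\ \frac1{2K}\Big\}.$$
This has a positive limit because $dJ^2\to\lambda^2$. ∎

### A.3 The attack

We need one standard computation from local asymptotic normality.

**Lemma 4.** *Let $(y_t,x_t)\sim\pi$. Given $y_t=s$, and independently of $x_t$, observe a Poisson process with intensity $d\,\bar L_s\,\mu$, where $\mu$ is a probability measure that may depend on $d$. Suppose that $\bar L_s=1+s\rho_d/\sqrt d+O(1/d)$ uniformly, that $\rho_d=O(1)$ uniformly, and that $\mathbb E_\mu\rho_d^2\to Q$. Then the Bayes accuracy for $y_t$, given $x_t$ and the process, tends to $\mathcal A(Q)$.*

**Proof.** Write $\bar L_s=Be^{s\zeta}$, with $B=1+O(1/d)$ and $\zeta=\rho_d/\sqrt d+O(1/d)$. The posterior field of $y_t$ is $h_{x_t}+\Lambda$, where
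$$\Lambda=\sum_{\text{points}}\zeta-d\,\mathbb E_\mu[B\sinh\zeta].$$
Given $y_t=s$, the mean of $\Lambda$ is
$$d\,\mathbb E_\mu\big[B(\zeta e^{s\zeta}-\sinh\zeta)\big]=d\,\mathbb E_\mu\big[s\zeta^2+O(d^{-3/2})\big]\to sQ.$$
Its variance $d\,\mathbb E_\mu[\bar L_s\zeta^2]$ tends to $Q$. Hence $\Lambda$ converges in law to $\mathcal N(sQ,Q)$. This is the law of the field contributed by the Gaussian observation that defines $\mathcal A(Q)$.

The Bayes accuracy is the expectation of $(1+\tanh|h_{x_t}+\Lambda|)/2$, which is a bounded continuous function of $\Lambda$. ∎

**Proof of Proposition 3.** Fix a large $d$ and write $s=y_t$. We only have to show that a harmful perturbation exists, so we may construct it using the hidden labels and extra randomness.

**Step 1: the perturbation.** Choose a smooth compactly supported $\chi$ with values in $[0,1]$ that equals $1$ on the support of $F$. For a small fixed $\gamma>0$ put
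$$F_j^\pm=\tfrac12\Big(\chi\sqrt{F_j^2+\gamma^2}\pm F_j\Big).$$
These functions are smooth, nonnegative and compactly supported. They satisfy $F_j^+-F_j^-=F_j$ and $\sum_j(F_j^++F_j^-)\le k$.

To *insert attribute $j$ below $v$*, we draw a label with field $h_j+y_vJ$ and join $v$ to a uniformly random node with that label and attribute $j$.

(a) For each $j$ with $s\omega_j>0$, delete each edge from $t$ to a node of attribute $j$ independently with probability $|\omega_j|/(\sqrt d+s\lambda g_j)$. For each $j$ with $s\omega_j<0$, insert attribute $j$ below $t$ a Poisson number of times, with mean $\sqrt d\,\nu_j|\omega_j|$. The resulting neighbors of $t$, in random order, are the children.

(b) For each child $u$, sort its neighbors other than $t$ into one randomly ordered list per attribute. Let $N$ be the vector of list lengths and $Z=(N-d\nu)/\sqrt d$. Make at most one move: for each $j$ and each sign, with probability $F_j^\pm(x_u,Z)/k$, change $N_j$ by $\mp sk$. A decrease deletes the edges to the first $k$ nodes of list $j$. An increase inserts $k$ nodes at its front. For large $d$ a decrease is always possible, because $F_j^\pm$ has compact support.

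The nodes of the resulting lists are the grandchildren. We freeze the first $k$ nodes of every list, or the whole list if it is shorter. In particular, all grandchildren inserted in (b) are frozen.

(c) The other neighbors of each grandchild, in random order, are its leaves. A *trimming* deletes at most one leaf edge at each unfrozen grandchild.

Let $G'$ be the graph after (a) and (b). Let $T$ be the ordered tree just described, with all its labels and with the attributes of its nodes other than the leaves.

The number of nodes met in the construction is bounded in probability as $n\to\infty$. So with probability $1-o_n(1)$ these nodes, including the disconnected ones, are distinct and lie outside $\mathcal V_L$. On this event, a trimming of $G'$ uses the following budgets.

- At $t$ it uses the edits of (a). There are none if $\omega=0$. Otherwise their number is asymptotically Poisson with mean $\sqrt d\,\mathbb E|\omega_x|$, and it is at most $b$ with probability tending to one.
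- At a child it uses at most $k$ edits, plus one if that child was inserted. Children are inserted only if $\omega\ne0$, and then $b\to\infty$.
- At every other node it uses at most one edit.

Fix a classifier $f$, and let $\mathcal R$ be the event that $f$ outputs $y_t$ on every trimming of $G'$. The robust accuracy of $f$ is at most $\Pr[\mathcal R]$ plus a vanishing term that does not depend on $f$.

**Step 2: the law of the tree.** As $n\to\infty$, the binomial numbers of neighbors become Poisson, and the law of $T$ converges to a limit $\mathcal T$. We now describe $\mathcal T$.

After (a), the pairs $(y,x)$ of the children form a Poisson process with intensity
$$d\,\pi(y,x)(1+s\theta y)\Big(1-\frac{s\omega_x}{\sqrt d+s\lambda g_x}\Big).$$
Let $\kappa(N)=\mu_d(N\mid y,x)$, and regard $F_j^\pm$ as a function of $N$. Step (b) replaces $\kappa$ by
$$\tilde\kappa(N)=\kappa(N)+\frac1k\sum_{j}\sum_\pm\Big[(\kappa F_j^\pm)(N\pm ske_j)-(\kappa F_j^\pm)(N)\Big].$$
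Uniformly for $Z$ in a compact set, the Poisson mass function satisfies
$$\frac{\kappa(N\pm ke_j)}{\kappa(N)}=1\mp\frac k{\sqrt d}\,\frac{Z_j-y\lambda\nu_jg_j}{\nu_j}+O(1/d)=1\pm\frac k{\sqrt d}\,\partial_j\ln\varphi_y(Z)+O(1/d).$$
Outside a fixed compact set of values of $Z$ we have $\tilde\kappa=\kappa$. Expanding $F_j^\pm$ to first order therefore gives, uniformly in $N$,
$$\frac{\tilde\kappa}{\kappa}=1+\frac s{\sqrt d}\,\frac{\operatorname{div}(\varphi_yF)}{\varphi_y}+O(1/d).$$

Thus, given $y_t=s$, the triples $(y,x,N)$ of the children in $T$ form a Poisson process with intensity $d\,L_s\,\mu_d$, where
$$L_s=1+\frac{s\,\varrho}{\sqrt d}+O(1/d),\qquad \varrho(y,x,Z)=\lambda y-\omega_x+\frac{\operatorname{div}(\varphi_yF)}{\varphi_y}. \tag{7}$$
The function $\varrho$ is bounded and continuous.

The moves in (b) do not depend on the labels in the lists, and inserted labels have the same conditional law as the original ones. Hence, given the triples, the rest of $T$ has a law that does not depend on $s$:

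- A grandchild $w$ below $u$ has field $h_{x_w}+y_uJ$, independently of the others.
- It has an independent $\mathrm{Poisson}(d)$ number of leaves, whose labels are independent with field $y_wJ$.

**Step 3: from the tree to the graph.** We claim that $T$, its position in the graph, and the instance $G'$ with all labels and attributes are jointly within $o_n(1)$ in total variation of the following construction.

1. Draw $T\sim\mathcal T$. Give its children and grandchildren distinct uniformly random names outside $\mathcal V_L\cup\{t\}$.
2. On the remaining nodes other than $t$, draw labels, attributes and edges from the block model, independently of $T$. Call this the *outside sample*.
3. Give each leaf two uniformly random *candidates* in the outside sample, one of each label, with all candidates distinct. Identify the leaf with the candidate that has its label.

To see this, first reveal all labels and attributes in the true model. With probability $1-o_n(1)$, each pair $(y,j)$ occurs $n\pi(y,j)+O(n^{2/3})$ times. Then carry out Step 1, revealing only the node pairs that contain $t$, a child or a grandchild. All other pairs keep their independent edge probabilities.

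Given $T$, its position is uniform among those that respect its labels and attributes. So a fixed tree, a position, and an outside sample with typical counts together have probability
$$(1+o_n(1))\ \mathcal T(T)\ \prod_{v}\frac{\pi(y_v,x_v)}{n\,\pi(y_v,x_v)}\ \Big(\frac2n\Big)^{\#\text{leaves}}\ \Pr[\text{outside sample}],$$
where the product runs over children and grandchildren. In each factor the numerator is the probability that the named node has the required label and attribute. The denominator counts the nodes that could have taken its place.

The factors $\pi$ cancel. What remains is, up to a factor $1+o_n(1)$, the probability under the construction. The error is uniform over any finite set of trees, and such a set carries all but an arbitrarily small part of the mass. This proves the claim, and we work with the construction from now on.

**Step 4: hiding.** Let $\mathcal O$ consist of the shape of $T$, its attributes, and the labels of the frozen grandchildren. Let $\mathcal S$ consist of $\mathcal O$, the names, the candidates, and the whole outside sample including its labels. Let $Y$ be the labeling of the leaves.

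The input of the classifier is a function of $(\mathcal S,Y)$. Given $\mathcal O$, the rest of $\mathcal S$ is independent of $(y_t,Y)$.

Call $\mathcal O$ *good* if no node of $T$ has more than $2d$ direct descendants. Poisson tail bounds show that this fails with probability $O(d^2)e^{-\Omega(d)}$.

Let $o_u$ be the part of $\mathcal O$ that belongs to the subtree of child $u$. Let $\mu$ be the law of $(y_u,o_u)$ when the triple of $u$ is drawn from $\mu_d$ and its subtree is completed as in Step 2. Let $H_u$ be the field of $y_u$ given $o_u$ under $\mu$. By (7), given $\mathcal O$ and $y_t=s$, the labels of the children are independent with fields $H_u+\epsilon_{s,u}$, where
$$\epsilon_{s,u}=\tfrac12\ln\frac{L_s(+1,x_u,N_u)}{L_s(-1,x_u,N_u)}=O(1/\sqrt d).$$
Here $N_u$ is the count vector of $u$ in $T$. Consequently $Y$ has conditional law $\bigotimes_uP_u[H_u+\epsilon_{s,u}]$.

The labels of the frozen grandchildren are determined by $\mathcal O$. So if $\mathcal O$ is good, Lemma 3 applies to every child. For large $d$ we have $|\epsilon_{+,u}-\epsilon_{-,u}|\le\delta_0$, and a factor with infinite $H_u$ does not depend on $s$. Hence the conditional laws of $Y$ for $s=+1$ and $s=-1$ have a coupling on adjacent pairs.

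For fixed $\mathcal S$, two adjacent labelings give two graphs with a common trimming: delete the edges to the leaves on which they differ. The classifier cannot output both $+1$ and $-1$ on this common graph. Therefore, for good $\mathcal O$ under which both values of $y_t$ are possible,
$$\Pr[\mathcal R\mid\mathcal S,y_t=+1]+\Pr[\mathcal R\mid\mathcal S,y_t=-1]\le1 .$$
It follows that
$$\Pr[\mathcal R\mid\mathcal S]\le\max_s\Pr[y_t=s\mid\mathcal O].$$
This bound is trivial if only one value of $y_t$ is possible. So, up to a vanishing term, $\Pr[\mathcal R]$ is at most the Bayes accuracy for $y_t$ given $\mathcal O$.

**Step 5: the remaining information.** Given $y_t=s$, the observations $o_u$ form a Poisson process. Averaging (7) over $y_u$ shows that it has the form required by Lemma 4, with $\rho_d=\mathbb E_\mu[\varrho\mid o_u]$.

Each child has at most $km$ frozen grandchildren, and each of their labels changes $H_u$ by $O(J)$. The numbers of leaves carry no information. Using $\sum_j\nu_jg_j=0$, and dropping the index $u$,
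$$H=h_{x}+\sum_jN_j\operatorname{artanh}(\theta g_j)+O(J)=h_x+\lambda\langle g,Z\rangle+o(1),$$
uniformly for $Z$ in compact sets. The main term is the posterior field of $y$ in the limit model (1). Since $\varrho$ is bounded and continuous,
$$\mathbb E_\mu\rho_d^2\ \to\ \mathbb E\big(\mathbb E[\varrho\mid x,Z]\big)^2=\mathbb E\big(\lambda M-\omega_x-\nabla^*F\big)^2 .$$
Lemma 4 completes the proof. ∎

### A.4 Duality between messages and flows

**Proof of Proposition 4.** For a message function $\psi$ and a bounded measurable vector field $F$, put
$$\mathcal L(\psi,F)=2\lambda\mathbb E[M\psi]-\mathbb E\psi^2-2\,\mathbb E\langle\nabla\psi,F\rangle .$$
Let $\mathcal K$ be the set of measurable $F$ with $\|F\|_1\le b$ almost everywhere. The objective in (2) equals $\min_{F\in\mathcal K}\mathcal L(\psi,F)$. If $F$ is a $b$-flow, then
$$\mathcal L(\psi,F)=2\,\mathbb E[(\lambda M-\nabla^*F)\psi]-\mathbb E\psi^2\le\mathbb E(\lambda M-\nabla^*F)^2 .$$
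So $Q_b$ is at most the infimum in the statement.

For the converse we use Fan's minimax theorem [9]. It allows the minimum and the supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set, and concave on a second convex set. The set $\mathcal K$ is convex and weak-\* compact in $L^\infty$. The function $\mathcal L$ is affine and weak-\* continuous in $F$, and concave in $\psi$. Hence some $F\in\mathcal K$ satisfies $\mathcal L(\psi,F)\le Q_b$ for all $\psi$.

Optimizing over scalar multiples of $\psi$ gives
$$\big|\lambda\mathbb E[M\psi]-\mathbb E\langle\nabla\psi,F\rangle\big|\le\sqrt{Q_b\,\mathbb E\psi^2}.$$
By the Riesz representation theorem, the linear functional on the left equals $\mathbb E[\rho\psi]$ for some $\rho(x,z)$ with $\mathbb E\rho^2\le Q_b$. Thus $\nabla^*F=\lambda M-\rho$ in the sense of distributions, and this function is square integrable.

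It remains to approximate $F$ by $b$-flows. Let $\chi_R(z)=\chi(z/R)$, where $\chi$ is a smooth compactly supported function with values in $[0,1]$ that equals $1$ near the origin. As $R\to\infty$,
$$\nabla^*(\chi_RF)=\chi_R\nabla^*F-\langle\nabla\chi_R,F\rangle\to\nabla^*F\quad\text{in }L^2 .$$
So we may assume that $F$ has compact support.

Let $\eta_\varepsilon$ be a standard mollifier and put $F_\varepsilon=((p_xF)*\eta_\varepsilon)/p_x$. These fields are smooth and supported in a fixed compact set, on which $p_x$ is bounded above and away from zero. We have $\|F_\varepsilon\|_1\le b\,(p_x*\eta_\varepsilon)/p_x\le b(1+o(1))$ there. Also $\operatorname{div}(p_xF_\varepsilon)=\operatorname{div}(p_xF)*\eta_\varepsilon$, so $\nabla^*F_\varepsilon\to\nabla^*F$ in $L^2$. Multiplying by constants that tend to $1$ from below gives the required $b$-flows. ∎

### A.5 The critical budget

**Proof of Proposition 5.** Write $\psi=\lambda g_x+\psi_1$. The objective in (2) becomes
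$$\lambda^2q+2\Big(\lambda\mathbb E[(y-g_x)\psi_1]-b\,\mathbb E\|\nabla\psi_1\|_\infty\Big)-\mathbb E\psi_1^2 .$$
The bracket is zero if $\psi_1$ depends only on $x$. If $b\ge b^*$ it is never positive, so $\psi_1=0$ is optimal. If $b<b^*$ it is positive for some $\psi_1$, and a small multiple of that function gives a value above $\lambda^2q$.

For the upper bound on $b^*$, let $\varphi_a$ be the density (1) with $y$ replaced by $a\in[-1,1]$. Then
$$\varphi_a=e^{(1-a^2)r^2/2}\varphi_1^{(1+a)/2}\varphi_{-1}^{(1-a)/2}\le e^{r^2/2}\Big(\tfrac{1+a}2\varphi_1+\tfrac{1-a}2\varphi_{-1}\Big).$$
The mean of $\varphi_a$ moves with velocity $\lambda(\nu_jg_j)_j$, whose $\ell_1$ norm is at most $\lambda$. Hence, for each $x$,
$$\begin{aligned}\mathbb E[(y-g_x)\psi\mid x]&=\frac{1-g_x^2}2\int\psi\,(\varphi_1-\varphi_{-1})\,dz\\ &\le\frac{1-g_x^2}2\,\lambda\int_{-1}^1\!\int\|\nabla\psi\|_\infty\,\varphi_a\,dz\,da\\ &\le\lambda e^{r^2/2}\int\|\nabla\psi\|_\infty\,\frac{1-g_x^2}2(\varphi_1+\varphi_{-1})\,dz .\end{aligned}$$
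The weight in the last integral is at most $2p_x$. This gives $b^*\le2\lambda^2e^{r^2/2}$.

For the lower bound, let $\psi$ be a smooth increasing step function of $\langle g,z\rangle$, multiplied by $\chi_R$. Let $R\to\infty$, and then let the step converge to the indicator of $(0,\infty)$. Given $y$, we have $\langle g,Z\rangle\sim\mathcal N(y\lambda q,q)$. Therefore
$$\mathbb E[(y-g_x)\psi]\to(1-q)\big(\Phi(r)-\tfrac12\big),\qquad \mathbb E\|\nabla\psi\|_\infty\to\frac{\max_j|g_j|\;e^{-r^2/2}}{\sqrt{2\pi q}} .$$
The bound follows from $\max_j|g_j|\le1$.

Finally, given $y_t=s$, the attributes of the neighbors of $t$ converge to a Poisson process with intensity $d\nu_x(1+s\lambda g_x/\sqrt d)$. Lemma 4 with $\rho_d=\lambda g_x$ proves the last statement. ∎

### A.6 Proof of Theorem 1

Since $\mathcal Q_b^{\rm sym}\subseteq\mathcal Q_b$, it suffices to prove the upper bounds for $\mathcal Q_b^{\rm sym}$ and the lower bounds for $\mathcal Q_b$.

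**Constant budget.** Apply Proposition 3 with $k=b$ and $\omega=0$, and minimize over $F$. Proposition 4 and the continuity of $\mathcal A$ give $\limsup\mathrm{OPT}\le\mathcal A(Q_b)$.

For the lower bound, note that $Q_b\ge\lambda^2q>0$. Choose $\psi$ whose objective $2\Gamma(\psi)-\mathbb E\psi^2$ is positive and close to $Q_b$. Multiplying $\psi$ by $\Gamma(\psi)/\mathbb E\psi^2$ does not decrease the objective. After this rescaling, $\Gamma(\psi)$, $\mathbb E\psi^2$ and the objective are all equal. Proposition 2 then gives certifiable accuracy arbitrarily close to $\mathcal A(Q_b)$.

**Growing budget.** Fix an integer $k\ge\max\{1,b^*\}$. For any $k$-flow $F$, the variable $V=\lambda M-\lambda g_x-\nabla^*F$ has mean zero given $x$. Hence, for every $\omega$,
$$\mathbb E(\lambda M-\omega_x-\nabla^*F)^2=\mathbb E(\lambda g_x-\omega_x)^2+\mathbb EV^2 .$$
Taking $\omega=0$ and applying Propositions 4 and 5 shows that $\mathbb EV^2$ can be made arbitrarily small.

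Now take $\omega_x=(1-\varepsilon)(\lambda g_x-\psi^{\rm clip}(x))$. If $c=0$, then $\omega=0$. If $c>0$, then $\mathbb E|\omega_x|<c$ by the choice of $\tau$. Proposition 3 applies in both cases. Letting $\varepsilon$ and $\mathbb EV^2$ tend to zero gives $\limsup\mathrm{OPT}\le\mathcal A(Q_c^{\rm clip})$.

For the lower bound, suppose first that $\tau>0$. Then $\mathbb E(\lambda|g_x|-\tau)_+=c$ and $\sup|\psi^{\rm clip}|=\tau$. Therefore
$$\Gamma(\psi^{\rm clip})=\mathbb E(\psi^{\rm clip})^2+\tau\,\mathbb E(\lambda|g_x|-\tau)_+-c\tau=Q_c^{\rm clip}>0,$$
and Proposition 2 gives certifiable accuracy $\mathcal A(Q_c^{\rm clip})$.

If $\tau=0$, then $\psi^{\rm clip}=0$ and the network uses only $x_t$. Every prediction is then certified, and the accuracy is $\mathcal A(0)$. ∎
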